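# The Feature Complexity of Periodic Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and He analyzed periodic Q-learning (PQ-learning) in the tabular setting and suggested that their analysis extends to linear function approximation under a suitable condition on the feature matrix. We determine what any such condition must cost. Suppose that state-action pairs are sampled uniformly from a fine $m$-dimensional grid, that the features approximate affine Q-functions within $\varepsilon$, and that PQ-learning can be made to converge on every Markov decision process with horizon $H=1/(1-\gamma)$. The smallest possible number of features is then $\big(\Theta(H/(1+\varepsilon))\big)^m$, with absolute constants. The lower bound allows the periods and step sizes to be tuned to each process. It shows that state aggregation has the optimal base for $\varepsilon\ge1$. Below that accuracy aggregation is no longer optimal: we construct $\lceil 8H\rceil^m$ features that represent affine functions exactly and make the projected Bellman operator a contraction on every process. An exponential lower bound persists when the sampling distribution comes from a rapidly mixing trajectory. With exact regression, every network class that is not a linear space oscillates on some process.

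## 1. Introduction

Deep Q-learning (Mnih et al., 2015) fits its online network to labels computed from a periodically refreshed copy. Lee and He (2020) isolated this mechanism as PQ-learning and proved a finite-sample bound for tabular discounted Markov decision processes (DMDPs). Under uniform sampling their bound is $\tilde{\mathcal O}(|\mathcal S|^3|\mathcal A|^3H^5/\varepsilon^2)$. The cubic factor has since been reduced to a quadratic one (Weissmann et al., 2026; Wille et al., 2026), and period one attains $\tilde{\mathcal O}(|\mathcal S||\mathcal A|H^4/\varepsilon^2)$ (Li et al., 2024). No tabular method can remove the remaining factor $|\mathcal S||\mathcal A|$ (Azar et al., 2013).

Removing it requires function approximation, as in Algorithm 1. Lee and He identified the difficulty in their closing discussion: the Bellman operator contracts in the max-norm, whereas the inner loop projects in a Euclidean norm. They proposed to restrict the feature matrix so that the composition still contracts. In this paper we ask how many features such a restriction requires, even if the goal is only to learn Q-functions that are affine in $m$ coordinates.

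> **Algorithm 1: PQ-learning with linear features**
>
> Input: features $\phi$, initial parameter $\theta_0$, periods $N_k$, step sizes $\beta_{k,t}$.
>
> For $k=0,1,\dots$:
> 1. Set $\theta_{k,0}=\theta_k$ and $Q_k=\phi(\cdot)^\top\theta_k$.
> 2. For $t=0,\dots,N_k-1$, draw a fresh pair $x=(s,a)\sim d$ and its successor $s'$. Form the label $Y=r(x)+\gamma\max_{a'}Q_k(s',a')$, or $Y=r(x)$ on termination, and set
> $$\theta_{k,t+1}=\theta_{k,t}+\beta_{k,t}\,\phi(x)\big(Y-\phi(x)^\top\theta_{k,t}\big).$$
> 3. Set $\theta_{k+1}=\theta_{k,N_k}$.

Call the features *safe* if, on every DMDP, some schedule makes Algorithm 1 converge. Our main result is that on a fine, uniformly sampled grid, the least number $n^*$ of safe features that approximate affine Q-functions within $\varepsilon\in[0,H]$ satisfies
$$
\left(\frac{H}{332\,(1+\varepsilon)}\right)^m\ \le\ n^*\ \le\ \left(\frac{18\,H}{1+\varepsilon}\right)^m .
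$$
Representation alone takes $m+1$ features. Convergence raises this number exponentially, and the base of the exponential is the horizon. On the other hand, $n^*$ stays bounded as $\varepsilon\to0$ and the grid is refined, which is impossible for state aggregation.

**Table 1.** Safe features for affine Q-functions under uniform sampling.

| Features | Approximation error | Number of features |
|---|---|---|
| Full table (Lee and He, 2020) | $0$ | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert$ |
| Aggregation (Gordon, 1995; Tsitsiklis and Van Roy, 1996) | $\varepsilon$ | $\lceil H/\varepsilon\rceil^m$ |
| **Digit features** (Theorem 2) | $0$ | $\lceil 8H\rceil^m$ |
| **Lower bound** (Theorem 1) | $\varepsilon$ | $\big(H/(332+9\varepsilon)\big)^m$ |

We also examine two other extensions that Lee and He mention, sampling from trajectories (Theorem 3) and neural networks (Theorem 4).

**Related works.** Divergence under off-policy sampling goes back to Baird (1995) and Tsitsiklis and Van Roy (1996). Gordon (1995) proved convergence for max-norm nonexpansive approximators and showed how an approximator that exaggerates can be made to fail. Our Propositions 1 and 2 adapt these ideas to Algorithm 1. The closest work on conditions involving only the features is Hutter et al. (2019), who characterize uniqueness of projected Bellman solutions and identify aggregation as a safe choice. These works do not determine how many features are needed at a given discount.

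The criteria of Ghosh and Bellemare (2020), Perdomo et al. (2023) and Lee (2026) involve the transition kernel. Zhang et al. (2021), Chen et al. (2023) and Yang et al. (2026) obtain stability by regularizing or truncating the update. Wang et al. (2021) prove exponential sample lower bounds for particular features. Here the learner may design its features freely.

In Banach space theory, enlarging a subspace to the range of a projection of small norm was studied by Pełczyński and Rosenthal (1975), and exponential lower bounds go back to Figiel et al. (1988). Structure theorems for nearly contractive projections and nearly idempotent maps are due to Zippin (1981) and Kitaev (2024). Exponential growth in $m$ by itself is therefore familiar there. The sharp base $H$, which is to our knowledge new, is specific to least squares. Multilinear interpolation at the corners of the grid is an oblique projection of norm one that fixes affine functions and has rank only $2^m$.

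## 2. Periodic Q-learning with Features

Fix finite sets $\mathcal S,\mathcal A$, a discount $\gamma\in(0,1)$, and a distribution $d>0$ on $\mathcal X=\mathcal S\times\mathcal A$. A DMDP consists of rewards $r(x)\in[-1,1]$ and sub-probability vectors $P(\cdot\mid x)$ on $\mathcal S$. The missing mass is the probability of termination. Equivalently, it leads to an absorbing state with zero reward and zero features. The Bellman operator is
$$
(\mathbf TQ)(x)=r(x)+\gamma\sum_{s'}P(s'\mid x)\max_{a'}Q(s',a'),
$$
and its fixed point $Q^*$ satisfies $\|Q^*\|_\infty\le H$. We write $D=\operatorname{diag}(d)$, $\langle f,g\rangle=f^\top Dg$ and $\|f\|_D^2=\langle f,f\rangle$.

The feature matrix $\Phi$ has $n$ independent columns, and its rows $\phi(x)^\top$ are scaled so that $\|\phi(x)\|_2\le1$. Throughout, its column space $\mathcal F$ contains the constant function $\mathbf 1$. Put
$$
\Sigma=\Phi^\top D\Phi,\qquad c=\lambda_{\min}(\Sigma),\qquad \Pi=\Phi\Sigma^{-1}\Phi^\top D .
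$$
Thus $\Pi$ is the orthogonal projection onto $\mathcal F$. The $k$th inner loop is stochastic gradient descent toward the parameter $\theta_k^+$ defined by $\Phi\theta_k^+=\Pi\mathbf TQ_k$.

The rows of $\Pi$ sum to one. We measure their negative entries by
$$
\nu=\max_x\sum_y\max\{-\Pi(x,y),0\},\qquad\text{so that}\qquad \|\Pi\|_\infty=1+2\nu .
$$

A *schedule* is a deterministic choice of periods $N_k\ge1$ and step sizes $\beta_{k,t}\in[0,1]$ with $\sum_{k,t}\beta_{k,t}=\infty$.

**Definition.** The features are *safe* if for every DMDP there are a schedule and a $\theta_0$ for which $Q_k$ converges in mean to some limit, possibly random.

**Remark.** Safety asks for no rate and no particular limit, and the schedule may depend on the DMDP. By Proposition 2, our main lower bound also holds if safety is replaced by either of the following requirements:

- $\Pi\mathbf T$ has a fixed point on every DMDP. This follows from contraction in any norm.
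- On every DMDP with $Q^*\in\mathcal F$, some constant period with restarted step sizes brings the expected error below $H$ from every $Q_0\in\mathcal F$ with $\|Q_0\|_\infty\le H$. This is a weak form of the guarantee of Lee and He.

## 3. Main Results

We first show that $\nu$ decides safety, up to a factor of two.

**Proposition 1 (Convergence).** *Suppose $\gamma(1+2\nu)<1$. On every DMDP, $\Pi\mathbf T$ is a max-norm contraction, and its fixed point $\bar Q$ equals $Q^*$ whenever $Q^*\in\mathcal F$. With $\beta_{k,t}=2/(4+ct)$, the errors $E_k=\mathbb E\|Q_k-\bar Q\|_\infty$ satisfy*
$$
E_{k+1}\le\gamma(1+2\nu)E_k+\frac{4}{c\sqrt{N_k}}\big(1+\|\bar Q\|_\infty+E_k\big).
$$
*Taking $N_k\to\infty$ shows that the features are safe.*

**Proposition 2 (Non-convergence).** *Suppose $\gamma\,\omega^\top\Pi p\ge1$ for some probability vector $\omega$ on $\mathcal X$ and some $p\in[0,1]^{\mathcal X}$. Then there is a transition kernel with the following properties.*

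1. *If $r\equiv1$, then $\Pi\mathbf T$ has no fixed point, and $Q_k$ converges in mean for no schedule and no $\theta_0$.*
2. *Let $r\equiv0$, so that $Q^*=0\in\mathcal F$. If $N_k$ and $\beta_{k,t}$ do not depend on $k$, then some $Q_0\in\mathcal F$ with $\|Q_0\|_\infty=H$ gives $\mathbb E\|Q_k-Q^*\|_\infty\ge H$ for all $k$. When $|\mathcal A|=1$, this holds for every schedule.*

*In particular, safe features satisfy $\gamma(1+\nu)<1$, that is, $\nu<1/(H-1)$.*

The main step is to show that a small $\nu$ forces $\Pi$ to be local. Let $\mu(x,y)=d(x)\Pi(x,y)$, with positive and negative parts $\mu^+$ and $\mu^-$, and define the seminorm
$$
\mathcal V(f)=\sum_{x,y}\mu^+(x,y)\,|f(x)-f(y)| .
$$

**Proposition 3 (Locality).** *Every $g\in\mathcal F$ satisfies $\mathcal V(g)\le120\,\nu\,\|g\|_\infty$.*

The second-moment argument used for positive operators (Korovkin, 1960) gives only a bound of order $\sqrt\nu$. The linear bound uses the fact that $\Pi$ is an orthogonal projection, and it yields the sharp base.

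For the next two theorems, identify $\mathcal X$ in any way with the grid $\{0,\dots,M-1\}^m$, and let $d$ be uniform. The features are *$\varepsilon$-accurate* if every affine function $Q$ on the grid with $\|Q\|_\infty\le H$ is within max-norm distance $\varepsilon$ of $\mathcal F$.

**Theorem 1 (Feature Complexity I).** *Let $M\ge H$ and $\varepsilon\ge0$. Safe, $\varepsilon$-accurate features satisfy*
$$
n\ \ge\ \left(\frac{H}{332+9\varepsilon}\right)^m .
$$
*Moreover, on some DMDP with $Q^*=0$ and from some $Q_0$ with $\|Q_0\|_\infty=H$, every schedule needs at least $n/2$ samples to reach expected error $H/2$.*

Aggregation over at most $\lceil H/\varepsilon\rceil^m$ boxes is $\varepsilon$-accurate and has $\nu=0$. It therefore matches the base in Theorem 1 for $1\le\varepsilon\le H$. At $\varepsilon=0$, however, aggregation needs the whole table, and a different construction is required.

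Let $b=\lceil8H\rceil$ and $M=b^J$, where $J\ge1$ is arbitrary. Expand all coordinates in base $b$:
$$
x=\sum_{j=1}^J b^{J-j}\xi_j(x),\qquad \xi_j(x)\in\{0,\dots,b-1\}^m .
$$
The *digit features* use one table $\theta$ with $b^m$ entries and read it once for each digit position:
$$
\phi(x)^\top\theta=\sum_{j=1}^J w_j\,\theta\big(\xi_j(x)\big),\qquad w_j=\frac{b^{-j}}{\sum_{l=1}^Jb^{-l}} .
$$

**Theorem 2 (Feature Complexity II).** *The $n=\lceil8H\rceil^m$ digit features represent every affine function exactly and are safe. On every DMDP, $\Pi\mathbf T$ is a max-norm contraction with modulus at most $1-1/(2H)$. If $Q^*$ is affine, $\|Q_0\|_\infty\le H$ and $0<\varepsilon\le1$, then PQ-learning attains $\mathbb E\|Q_T-Q^*\|_\infty\le\varepsilon$ with*
$$
\mathcal O\!\left(\frac{n^2H^5}{\varepsilon^2}\ln\frac{4H}{\varepsilon}\right)
$$
*samples, independently of $M$.*

Theorems 1 and 2, together with aggregation, give the two-sided bound of the introduction on the grids $M=b^J$. The next result shows that no other features or sampling distribution require a higher power of $H$.

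**Proposition 4 (Arbitrary features).** *Let $\mathcal X$ and $d$ be arbitrary. Let $g:\mathcal X\to\mathbb R^m$ have mean zero and identity covariance under $d$, and put $R=\max_x\|g(x)\|_2^2$. Some safe feature space of dimension at most $(13RH)^m$ contains $\mathbf 1,g_1,\dots,g_m$.*

As in Lee and He (2020), $d$ has so far been unrelated to the dynamics. Now let $d$ be uniform, and consider the chain that chooses actions uniformly and restarts on termination. Call a DMDP *compatible* if this chain restarts with probability at least $1/2$ from every state and, for some restart distribution, has stationary distribution $d$. Such a chain mixes in a constant number of steps.

**Theorem 3 (Sampling from trajectories).** *Let $\mathcal S=\{-1,1\}^m$, and suppose $\mathcal F$ contains every $Q$ such that $Q(\cdot,a)$ is affine for each $a$. If $\Pi\mathbf T$ has a fixed point on every compatible DMDP, then*
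$$
n\ \ge\ \frac{|\mathcal A|}{2}\sum_{i=0}^{j}\binom mi\ \ge\ \frac{|\mathcal A|}2\,2^{\min\{m,j\}},\qquad j=\left\lfloor\frac{\min\{H,|\mathcal A|\}}{70}\right\rfloor .
$$

Thus a number of features polynomial in $m$, $H$ and $|\mathcal A|$ does not suffice in this setting either.

Finally, consider a network with an affine output layer and one output per action. The closure $\mathcal G$ of the set of its Q-functions is invariant under multiplication by real numbers and under addition of functions of the action alone. Let $\mathcal P$ be any map that assigns to each vector a $\|\cdot\|_D$-nearest point of $\mathcal G$, where $d>0$ is again arbitrary.

**Theorem 4 (Nonlinear classes).** *Let $\mathcal G\subseteq\mathbb R^{\mathcal X}$ be a nonempty closed set with these two invariances. If $\mathcal G$ is not a linear space, then for every $\gamma\in(0,1)$ there is a DMDP on which $Q_{k+1}=\mathcal P(\mathbf TQ_k)$ converges from no initial point.*

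If this iteration can converge on every DMDP, then $\mathcal G$ is linear and each limit is a fixed point of $\Pi\mathbf T$. On the uniformly sampled grid, Theorem 1 then bounds $\dim\mathcal G$ from below whenever $\mathcal G$ is $\varepsilon$-accurate.

## 4. Technical Proofs

This section proves Propositions 2 and 3 and Theorems 1 and 2. The remaining proofs are in the Appendix.

### 4.1 Proof of Proposition 2

Scale $p$ down so that $\gamma\,\omega^\top\Pi p=1$. From the pair $x$, the process continues with probability $p(x)$ to a state drawn from the state marginal of $\omega$, and otherwise terminates. For a constant reward $r$,
$$
\mathbf TQ=r\mathbf 1+\gamma\,v(Q)\,p,\qquad v(Q)=\sum_{s,a}\omega(s,a)\max_{a'}Q(s,a')\ \ge\ \omega^\top Q .
$$
Hence $\omega^\top(\Pi\mathbf TQ-Q)\ge r$ for every $Q$. With $\psi=\Phi^\top\omega$, this gives
$$
\psi^\top(\theta_k^+-\theta_k)\ge r. \tag{1}
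$$
Each inner step multiplies the conditional mean of $\theta_{k,t}-\theta_k^+$ by $I-\beta_{k,t}\Sigma$. Therefore, on any DMDP,
$$
\mathbb E\theta_{k+1}-\mathbb E\theta_k=B_k\,\mathbb E[\theta_k^+-\theta_k],\qquad B_k=I-\prod_{t<N_k}(I-\beta_{k,t}\Sigma). \tag{2}
$$

*Part 1.* The inequality $\omega^\top(\Pi\mathbf TQ-Q)\ge1$ rules out a fixed point. Suppose $\theta_k$ converges in mean. Since $\theta_k^+$ is a Lipschitz function of $\theta_k$, the vectors $\mathbb E[\theta_k^+-\theta_k]$ converge to some $\delta$, and $\delta\ne0$ by (1).

Choose an eigenvector $u$ of $\Sigma$ with $u^\top\delta>0$, and let $\lambda\in(0,1]$ be its eigenvalue. The corresponding eigenvalue of $B_k$ is at least $1-\exp(-\lambda\sum_t\beta_{k,t})$. These numbers are nonnegative and have infinite sum. By (2), $u^\top\mathbb E\theta_k\to\infty$, a contradiction.

*Part 2.* Here $B_k=B$ is a fixed symmetric matrix. Choose $u\ne0$ with $Bu=0$ if $B$ is singular, and with $Bu=\psi$ otherwise. The latter is possible because $\mathbf 1\in\mathcal F$ implies $\psi\ne0$. By (1) and (2), $u^\top\mathbb E\theta_k$ is nondecreasing.

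Let $\theta_0$ maximize $u^\top\theta$ subject to $\|\Phi\theta\|_\infty\le H$. Then $\mathbb E\theta_k$ never enters the interior of this ball, so $\mathbb E\|Q_k\|_\infty\ge\|\mathbb EQ_k\|_\infty\ge H$.

If $|\mathcal A|=1$, then $\Pi\mathbf T$ is linear and fixes $Q_0=H\,\Pi p/\|\Pi p\|_\infty$. By (2), $\mathbb EQ_k=Q_0$ for every schedule.

For the last assertion, let $\omega$ be the point mass at a row $x$ attaining $\nu$, and let $p(y)=\mathbf 1\{\Pi(x,y)>0\}$. Then $\omega^\top\Pi p=1+\nu$. ∎

### 4.2 Proof of Proposition 3

The matrix $\mu$ is symmetric, with $\sum_y\mu(x,y)=d(x)$ and $\sum_y\mu^-(x,y)\le\nu d(x)$. Expanding the square gives
$$
\|h-\Pi h\|_D^2=\langle h,h-\Pi h\rangle=\tfrac12\sum_{x,y}\mu(x,y)\big(h(x)-h(y)\big)^2 .
$$
Consequently, whenever $\|h\|_\infty\le1$,
$$
\|h-\Pi h\|_D^2\ \le\ \tfrac12\sum_{x,y}\mu^+(x,y)\big(h(x)-h(y)\big)^2\ \le\ \|h-\Pi h\|_D^2+2\nu . \tag{3}
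$$

For a $\pm1$-valued function, absolute and squared differences are proportional, so (3) controls $\mathcal V$ without the loss of a square root. The following lemma provides enough such functions close to $\mathcal F$.

**Lemma 1 (Rounding to signs).** *Let $\nu\le1/100$ and $w\in\mathcal F$ with $w\neq0$. There is $\sigma\in\{-1,1\}^{\mathcal X}$ such that*
$$
\|\sigma-\Pi\sigma\|_D^2\le14\nu\qquad\text{and}\qquad\langle w,\sigma\rangle\ge0.47\,\mathbb E_d|w| .
$$

*Proof.* Normalize so that $\mathbb E_d|w|=1$, and take $\operatorname{sign}(0)=1$. Let $h$ maximize
$$
\Psi(h)=\langle w,h\rangle+\tfrac14\|\Pi h\|_D^2
$$
over $[-1,1]^{\mathcal X}$. Put $\Lambda=1+2\nu$ and
$$
f=\Pi h/\Lambda,\qquad u=1-|f|,\qquad\sigma=\operatorname{sign}(f).
$$
Then $f\in\mathcal F$ and $\|f\|_\infty\le1$, so both $f+u$ and $f-u$ are feasible. Averaging their objective values, and using $\langle w,h\rangle=\langle w,\Pi h\rangle$, we obtain
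$$
\langle w,f\rangle+\tfrac14\|f\|_D^2+\tfrac14\|\Pi u\|_D^2\ \le\ \Psi(h)=\Lambda\langle w,f\rangle+\tfrac14\|\Pi h\|_D^2 .
$$
Here $\langle w,f\rangle\le1$ and $\|\Pi h\|_D^2-\|f\|_D^2\le1-\Lambda^{-2}\le4\nu$. It follows that $\|\Pi u\|_D^2\le12\nu$.

Next, $|u(x)-u(y)|\le|f(x)-f(y)|$. The left inequality of (3) for $u$ and the right inequality for $f$ therefore give $\|u-\Pi u\|_D^2\le2\nu$. Since $|\sigma-f|=u$,
$$
\|\sigma-\Pi\sigma\|_D^2\le\|\sigma-f\|_D^2=\|\Pi u\|_D^2+\|u-\Pi u\|_D^2\le14\nu .
$$

Finally, $\Psi(h)\ge\Psi(\operatorname{sign}w)\ge1$, so $\langle w,h\rangle\ge3/4$. The pointwise inequality $w\sigma\ge2wf-|w|$ holds because either $w\sigma=|w|$ or $wf\le0$. Hence $\langle w,\sigma\rangle\ge3/(2\Lambda)-1\ge0.47$. ∎

Now let $g\in\mathcal F$ with $\|g\|_\infty\le1$. The total mass of $\mu^+$ is at most $1+\nu$, so (3) and the Cauchy–Schwarz inequality give $\mathcal V(g)^2\le4\nu(1+\nu)$. This proves the proposition when $\nu>1/100$.

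Suppose $\nu\le1/100$ and $\mathcal V(g)>0$. Define $w\in\mathcal F$ by
$$
\langle w,f\rangle=\sum_{x,y}\mu^+(x,y)\operatorname{sign}\big(g(x)-g(y)\big)\big(f(x)-f(y)\big)\qquad\text{for all }f\in\mathcal F .
$$
Then $\langle w,f\rangle\le\mathcal V(f)$ on $\mathcal F$, with equality at $g$. With $\sigma$ from Lemma 1,
$$
0.47\,\mathcal V(g)\le0.47\,\mathbb E_d|w|\le\langle w,\sigma\rangle=\langle w,\Pi\sigma\rangle\le\mathcal V(\sigma)+\mathcal V(\sigma-\Pi\sigma). \tag{4}
$$
Since $|\sigma(x)-\sigma(y)|=\frac12(\sigma(x)-\sigma(y))^2$, inequality (3) gives $\mathcal V(\sigma)\le16\nu$.

For the other term, $1-\sigma\cdot\Pi\sigma\ge-2\nu$ pointwise, so
$$
\mathbb E_d|\sigma-\Pi\sigma|=\mathbb E_d|1-\sigma\cdot\Pi\sigma|\le\mathbb E_d[1-\sigma\cdot\Pi\sigma]+4\nu=\|\sigma-\Pi\sigma\|_D^2+4\nu\le18\nu .
$$
Both marginals of $\mu^+$ are at most $(1+\nu)d$. Hence $\mathcal V(\sigma-\Pi\sigma)\le2(1+\nu)\cdot18\nu\le37\nu$. By (4), $\mathcal V(g)\le53\nu/0.47\le120\nu$. ∎

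### 4.3 Proof of Theorem 1

The bound on $n$ is trivial for $H\le332$, so assume $H>332$. Proposition 2 gives $120\nu\le121/H\le1$.

Let $\bar\mu$ be $\mu^+$ divided by its total mass, which is at least one, and let $\varrho(x,y)=\bar\mu(x,y)/(d(x)d(y))$. Then
$$
\mathbb E_{\bar\mu}\,\varrho\ \le\ \sum_{x,y}\frac{\mu(x,y)^2}{d(x)d(y)}=\sum_{x,y}\Pi(x,y)\Pi(y,x)=\operatorname{tr}\Pi=n. \tag{5}
$$

Put $z_i(x)=2x_i/(M-1)-1\in[-1,1]$. By accuracy, some $g_i\in\mathcal F$ satisfies $\|g_i-z_i\|_\infty\le\varepsilon/H$. Proposition 3 yields
$$
\mathbb E_{\bar\mu}|z_i(x)-z_i(y)|\le120\nu\Big(1+\frac\varepsilon H\Big)+\frac{2\varepsilon}H\le\rho:=\frac{121+3\varepsilon}{H}.
$$
Thus $\ell(x,y)=\|z(x)-z(y)\|_1/\rho$ has $\mathbb E_{\bar\mu}\ell\le m$. Jensen's inequality and (5) give
$$
\mathbb E_{d\otimes d}\,e^{-\ell}\ \ge\ \mathbb E_{\bar\mu}\,e^{-\ell-\ln\varrho}\ \ge\ \exp\big(-\mathbb E_{\bar\mu}\ell-\ln\mathbb E_{\bar\mu}\varrho\big)\ \ge\ e^{-m}/n .
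$$
Under $d\otimes d$ the coordinates are independent and uniform, so
$$
\mathbb E_{d\otimes d}\,e^{-\ell}\le\Big(\frac1M\sum_{j\in\mathbb Z}e^{-2|j|/(\rho M)}\Big)^m\le\Big(\rho+\frac1M\Big)^m .
$$
Combining the last two displays,
$$
n\ \ge\ \big[e(\rho+1/M)\big]^{-m}. \tag{6}
$$
Since $M\ge H$ and $e(122+3\varepsilon)\le332+9\varepsilon$, the first claim follows.

For the second claim, note that $c\le\operatorname{tr}(\Sigma)/n\le1/n$. Take zero rewards and immediate termination, and let $\theta_0$ be an eigenvector of $\Sigma$ for $c$ with $\|Q_0\|_\infty=H$. By (2), $\mathbb EQ_T=\prod_{k<T}\prod_t(1-c\beta_{k,t})\,Q_0$. This product is at least $1-\frac1n\sum_{k<T}N_k$, which exceeds $1/2$ if fewer than $n/2$ samples are used. ∎

### 4.4 Proof of Theorem 2

Each $\phi(x)$ is a probability vector, so $\|\phi(x)\|_2\le1$ and $\mathbf 1\in\mathcal F$. The table $\theta(\xi)=(\text{the $i$th coordinate of }\xi)$ produces a positive multiple of $x_i$. Hence $\mathcal F$ contains all affine functions.

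Under $d$, the digit vectors $\xi_1,\dots,\xi_J$ are independent and uniform on a set of size $n$. Put
$$
\alpha=\sum_jw_j^2=\frac{b-1}{b+1}\cdot\frac{1+b^{-J}}{1-b^{-J}}\ \in\ \Big[\frac{b-1}{b+1},\,1\Big].
$$
Separating equal and unequal digit positions gives
$$
\Sigma=\frac\alpha nI+\frac{1-\alpha}{n^2}\mathbf 1\mathbf 1^\top,\qquad\Sigma^{-1}=\frac n\alpha I-\frac{1-\alpha}{\alpha}\mathbf 1\mathbf 1^\top .
$$
In particular $c\ge\alpha/n\ge1/(2n)$, and
$$
\frac{\Pi(x,y)}{d(y)}=\frac n\alpha\,\phi(x)^\top\phi(y)-\frac{1-\alpha}\alpha\ \ge\ -\frac{2}{b-1}.
$$
Thus $\nu\le2/(b-1)$. Since $b-1\ge8\gamma H$, we get $\gamma(1+2\nu)\le1-1/(2H)$, and Proposition 1 applies.

If $Q^*$ is affine, then $\bar Q=Q^*$. Take $N_k=\lceil2^{14}n^2H^4/\varepsilon^2\rceil$, so that $4/(c\sqrt{N_k})\le\varepsilon/(16H^2)$. Proposition 1 gives
$$
E_{k+1}\le\Big(1-\frac1{4H}\Big)E_k+\frac{\varepsilon}{8H},\qquad\text{hence}\qquad E_T\le2He^{-T/(4H)}+\frac\varepsilon2 .
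$$
It remains to choose $T=\lceil4H\ln(4H/\varepsilon)\rceil$. ∎

## 5. Discussions

The extension proposed by Lee and He is possible: the size of the table in their guarantee can be replaced by a number of features that does not depend on the resolution of the grid. For affine Q-functions in $m$ coordinates, that number is $(\Theta(H))^m$, and no condition on the features alone can lower it.

We have not optimized the constants, and Theorem 1 is informative only for long horizons. For moderate horizons and $\varepsilon=0$, inequality (3) allows $\rho=2/\sqrt{H-1}$ in (6). This already gives $n\ge1.7^m$ at $\gamma=0.99$.

The sampling distribution also matters. If $d$ concentrates on the corners of the grid, the projection onto the $2^m$ multilinear features tends to interpolation, and these features become safe. Uniform sampling, which gives the best tabular bound, is therefore far from the best choice here.

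The lower bounds do not apply to conditions that use knowledge of the transition kernel, or to regularized and truncated updates. We do not know whether Theorem 3 is tight. Theorem 4 concerns exact regression and makes no claim about a finite number of gradient steps on a network.

# Appendix

## A. Proof of Proposition 1

Contraction follows from $\|\Pi\|_\infty=1+2\nu$. If $Q^*\in\mathcal F$, then $\Pi\mathbf TQ^*=Q^*$. The rest follows the inner–outer argument of Lee and He (2020).

Condition on $\theta_k$. The labels are bounded by $W=1+\|Q_k\|_\infty$. The residual $\zeta=Y-\phi(x)^\top\theta_k^+$ satisfies $\mathbb E[\phi(x)\zeta]=0$, and hence $\mathbb E\zeta^2\le\mathbb EY^2\le W^2$. Write $\Delta_t=\theta_{k,t}-\theta_k^+$ and $\beta=\beta_{k,t}\le1/2$. Then
$$
\mathbb E\big[\|\Delta_{t+1}\|_2^2\mid\Delta_t\big]\le\|\Delta_t\|_2^2-2\beta(1-\beta)\Delta_t^\top\Sigma\Delta_t+2\beta^2W^2\le(1-c\beta)\|\Delta_t\|_2^2+2\beta^2W^2 .
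$$

Put $K=16W^2/c^2$ and $\tau=t+4/c$, so that $\beta=2/(c\tau)$. We claim that $\mathbb E\|\Delta_t\|_2^2\le K/\tau$. At $t=0$ this follows from
$$
c\|\Delta_0\|_2^2\le\|Q_k-\Pi\mathbf TQ_k\|_D^2\le4W^2 .
$$
The inductive step is
$$
\Big(1-\frac2\tau\Big)\frac K\tau+\frac{K}{2\tau^2}\le\frac K{\tau+1}.
$$
Since $\|\Phi\Delta\|_\infty\le\|\Delta\|_2$, we obtain
$$
\mathbb E\big[\|Q_{k+1}-\Pi\mathbf TQ_k\|_\infty\mid\theta_k\big]\le\frac{4W}{c\sqrt{N_k}} .
$$
The recursion now follows from contraction and $\mathbb EW\le1+\|\bar Q\|_\infty+E_k$. ∎

## B. Proof of Proposition 4

We perturb a fine aggregation, following the idea of Pełczyński and Rosenthal (1975). Note that $R\ge m\ge1$, and put $\delta=1/(3H\sqrt R)$. The ball of radius $\sqrt R$ in $\mathbb R^m$ can be split into at most $(1+4\sqrt R/\delta)^m\le(13RH)^m$ sets of diameter at most $\delta$. Their preimages under $g$ partition $\mathcal X$.

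Let $\Pi_0$ be the conditional expectation on this partition, let $\mathcal F_0$ be its range, and put $\bar g=\Pi_0g$. Then $\|g(x)-\bar g(x)\|_2\le\delta$ for all $x$, and $\bar\Sigma=\mathbb E_d[\bar g\bar g^\top]$ satisfies $(1-\delta^2)I\preceq\bar\Sigma\preceq I$. Define
$$
\mathcal F=\operatorname{span}(g_1,\dots,g_m)\oplus\{f\in\mathcal F_0:\langle f,\bar g_i\rangle=0\text{ for all }i\}.
$$
The sum is orthogonal because $\langle f,g_i\rangle=\langle f,\bar g_i\rangle$ for $f\in\mathcal F_0$. It contains $\mathbf 1$ and has the same dimension as $\mathcal F_0$. Its projection satisfies
$$
\frac{|\Pi(x,y)-\Pi_0(x,y)|}{d(y)}=\big|g(x)^\top g(y)-\bar g(x)^\top\bar\Sigma^{-1}\bar g(y)\big|\le2\delta\sqrt R+\frac{R\delta^2}{1-\delta^2}\le\frac1H .
$$
Hence $\gamma\|\Pi\|_\infty\le(1-1/H)(1+1/H)<1$, and Proposition 1 applies. ∎

## C. Proof of Theorem 3

Write $A=|\mathcal A|$. The case $j=0$ is trivial, so assume $\min\{H,A\}\ge70$. In this proof, inner products refer to the uniform distribution on $\mathcal S$.

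Fix an action $a$ and let $G(s,s')=\Pi((s,a),(s',a))$. This matrix is symmetric and positive semidefinite, and it fixes the affine functions of $s$.

*Step 1: $G$ is nearly nonnegative on rectangles.* Let $U,W\subseteq\mathcal S$ and put $q=(1-1/A)\mathbf 1_U+1/A$. Let $\omega$ be the probability vector on $\mathcal S\times\{a\}$ proportional to $q$. Its entries are at most $A/|\mathcal S|$. Let $p$ be the indicator of $(\mathcal S\setminus W)\times\{a\}$.

The kernel built in Section 4.1 from $\omega$ and $p$, or from a scaled-down $p$, satisfies
$$
\sum_xd(x)P(s'\mid x)\le\frac1A\cdot\frac A{|\mathcal S|}=\frac1{|\mathcal S|}\qquad\text{for all }s'.
$$
Restarting in proportion to the slack in these inequalities makes $d$ stationary. Every action other than $a$ terminates, so this DMDP is compatible.

By Proposition 2 and the hypothesis, $\omega^\top\Pi p<1/\gamma$. Since $G\mathbf 1=\mathbf 1$, this reads
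$$
1-\frac{\langle q,G\mathbf 1_W\rangle}{\langle q,\mathbf 1\rangle}<1+\frac1{H-1}.
$$
Using $\langle q,\mathbf 1\rangle\le1$ and $\langle\mathbf 1,G\mathbf 1_W\rangle\le1$, we conclude that
$$
\langle\mathbf 1_U,G\mathbf 1_W\rangle\ge-\eta,\qquad\eta=\frac A{A-1}\Big(\frac1{H-1}+\frac1A\Big)\le\frac{2.1}{\min\{H,A\}}. \tag{7}
$$

*Step 2: $G$ nearly fixes short parities.* Let $\mu_a(s,s')=G(s,s')/|\mathcal S|$, viewed as a signed measure of total mass one. Let $\chi$ be a coordinate function and $\sigma$ any $\pm1$-valued function. Since $\langle\chi,G\chi\rangle=1$, the set $\{\chi(s)\ne\chi(s')\}$ has $\mu_a$-mass zero. Therefore
$$
\begin{aligned}
\langle\sigma\chi,G(\sigma\chi)\rangle-\langle\sigma,G\sigma\rangle
&=-2\sum_{\chi(s)\ne\chi(s')}\mu_a(s,s')\,\sigma(s)\sigma(s')\\
&=4\,\mu_a\{\chi(s)\ne\chi(s'),\ \sigma(s)\ne\sigma(s')\}\ \ge\ -16\eta .
\end{aligned}
$$
The last step applies (7) to the four disjoint rectangles that make up the set.

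By induction, the parity $\chi_I(s)=\prod_{i\in I}s_i$ satisfies $\langle\chi_I,G\chi_I\rangle\ge1-16\eta|I|\ge1/2$ whenever $|I|\le j$. The parities form an orthonormal basis and $G\succeq0$, so $\operatorname{tr}G\ge\frac12\sum_{i\le j}\binom mi$. Summing over $a$ and using $\operatorname{tr}\Pi=n$ completes the proof. ∎

## D. Proof of Theorem 4

We use the Bunt–Motzkin theorem: a nonempty closed subset of a Euclidean space is convex if every point has a unique nearest point in it (see Deutsch, 2001, Chapter 12). Kainen et al. (1999) used nonconvexity in this way to show that best approximation by networks is discontinuous. We place such a discontinuity inside a feedback loop.

*The DMDP.* A convex set invariant under all real scalings is a linear space, so $\mathcal G$ is not convex. Hence some $y_0$ has two nearest points $f_+$ and $f_-$, with $f_+(x_0)>f_-(x_0)$ at some $x_0=(s_0,a_0)$. After adding a constant to all three, we may assume $f_\pm(x_0)=\pm2\delta$ with $\delta>0$.

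Because $0\in\mathcal G$, every nearest point $f$ of any $y$ satisfies $\|f\|_\infty\le C\|y\|_\infty$, where $C=2/\sqrt{\min_xd(x)}$. Put $B=4C\|y_0\|_\infty+4\delta$. After rescaling $y_0$ and $f_\pm$, we may assume $\|y_0\|_\infty+B+\delta\le1$.

Let $u$ be the indicator of the pairs with $a\ne a_0$, and let $p=\mathbf 1-\mathbf 1_{x_0}$. Choose $\bar v\in\{-\delta,\delta\}$ at distance at least $\delta$ from $\mathcal P(y_0-Bu)(x_0)$. The pair $x$ moves to $s_0$ with probability $p(x)/(2C)$ and otherwise terminates. With $\tau=\gamma/(2C)$, the reward is $r=y_0-Bu-\tau\bar vp$, which lies in $[-1,1]$.

*The iterates.* Write $v_k=\max_aQ_k(s_0,a)$ and $t_k=\tau(v_k-\bar v)$. Then $\mathbf TQ_k=y_0+t_kp-Bu$. By invariance, $Q_{k+1}=f_k-Bu$ for some nearest point $f_k$ of $y_0+t_kp$. Since $f_k(x_0)\le v_{k+1}\le\|f_k\|_\infty$,
$$
|v_{k+1}|\le\|f_k\|_\infty\le C\|y_0\|_\infty+\tfrac12\big(|v_k|+\delta\big).
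$$
Hence $\|f_k\|_\infty\le B/2$ for all large $k$. From then on $a_0$ attains the maximum, so $v_{k+1}=f_k(x_0)$.

If $f$ and $f'$ are nearest points of $y$ and $y'$, adding the two optimality inequalities gives $\langle f-f',y-y'\rangle\ge0$. Apply this to $f_k-t_k\mathbf 1$, which is a nearest point of $y_0-t_k\mathbf 1_{x_0}$, and to $f_\pm$. For large $k$ we obtain
$$
t_k\,(v_{k+1}-t_k\mp2\delta)\le0\qquad\text{for both signs}.
$$
There are three cases.

- If $t_k>0$, then $v_{k+1}\le t_k-2\delta\le v_k-\bar v-2\delta\le v_k-\delta$.
- If $t_k<0$, then symmetrically $v_{k+1}\ge v_k+\delta$.
- If $t_k=0$, then $v_k=\bar v$ and $v_{k+1}=\mathcal P(y_0-Bu)(x_0)$, which differ by at least $\delta$.

Thus $|v_{k+1}-v_k|\ge\delta$ for all large $k$, from every initial point. ∎
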